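\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mR}{\mathbb R}
\newcommand{\mC}{\mathbb C}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bnull}{\boldsymbol 0}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bI}{\mathbf I}
\newcommand{\Tin}{T_{\mathrm{in}}}
\newcommand{\Tex}{T_{\mathrm{ex}}}
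\newcommand{\hT}{\widehat T}
\newcommand{\hU}{\widehat U}
\newcommand{\HD}{H_{\mathcal D}}
\newcommand{\GD}{\Gamma_{\mathcal D}}
\newcommand{\GN}{\Gamma_{\mathcal N}}
\newcommand{\GF}{\Gamma_{\mathcal F}}
\newcommand{\GR}{\Gamma_{\mathcal R}}
\newcommand{\YL}{Y_{\mathrm{Lip}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the shape derivative formula\\ in quasilinear thermoelasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dambrine, Harbrecht and Karnaev on the shape derivative of domain integrals in thermoelasticity with temperature-dependent coefficients. The Lagrangian is expanded for Lipschitz multipliers, the adjoint state is inserted by density, and a cut-off yields the boundary form. No equation for the Lagrangian derivatives is needed, and their existence may be replaced by a Lipschitz estimate. The argument corrects two terms of the original formula. An explicit example shows that both corrections are necessary.
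\end{abstract}

\section{Introduction}

A component that works in a hot gas expands, and its stiffness and conductivity change as it heats up. To design it by a gradient method, one needs the derivative of the cost with respect to the shape. For linear thermoelastic models, such derivatives were computed in \cite{AJ,DGHK}.

Dambrine, Harbrecht and Karnaev \cite{DHK} treat a model in which a quasilinear heat equation drives the quasi-static equations of elasticity. Their main result, \cite[Thm.~3.9]{DHK}, concerns domain integrals of a Lagrangian differentiable state and its gradient. It asserts that they are shape differentiable and expresses the derivative as a boundary integral. The proof rests on a boundary value problem for each of the two Lagrangian derivatives. These derivatives are eliminated one after the other, and the result is converted by Hadamard's structure theorem and Green's formula. The sequel \cite{HK} applies the theorem, and we know of no other proof.

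Our proof uses neither the two linearized problems nor the structure theorem. We write the heat equation in enthalpy form and treat temperature and displacement as one unknown. For a \emph{Lipschitz} multiplier, the Lagrangian is then expanded by the chain rule in $L^1$. The first-order terms are continuous in the multiplier for the energy norm, so the adjoint state can be inserted by density. Thus no nonlinear remainder has to be estimated against the adjoint state. The derivative is described by a single tensor, whose normal component is read off from the boundary conditions.

Several ingredients are known. The use of a Lagrangian goes back to C\'ea \cite{Cea}; see \cite{LLN,LS,Sturm} for rigorous frameworks. That Lipschitz dependence of the state can replace its differentiability is an idea of Ito, Kunisch and Peichl \cite{IKP}. The passage to the boundary through a tensor of Eshelby type follows Laurain and Sturm \cite{LS}, with a cut-off in place of their $W^{1,1}$-assumption on the tensor. The enthalpy transformation is classical, see \cite{Rou}.

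The theorem cannot be proved exactly as printed, because its formula is false. The product $\nabla T\cdot\nabla R$ of the gradients of the temperature and its adjoint must be taken tangentially, and a term with the normal derivative of the external temperature must be added. We prove the corrected statement, for general integrands and in two and three dimensions. We also spell out the integrability conditions that are tacit or informal in \cite{DHK}. Remarks~\ref{rem:hyp} and~\ref{rem:corr} compare the two statements.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:calculus} contains the proof, followed by a complementary Lipschitz estimate for the state. Two examples in Section~\ref{sec:examples} justify the changes to the statement, and Section~\ref{sec:conclusion} sums up.

\section{Problem formulation}\label{sec:problem}

We recall the model of \cite{DHK} and rewrite it as one variational identity.

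\subsection{Notation}

Let $D\subset\mR^d$, $d=2,3$, be a smooth bounded domain with outer normal $\bn$. The subscript $\tau$ marks tangential derivatives, and $\mathcal H:=\Div_\tau\bn$. The boundary consists of disjoint parts $\GD,\GN,\GF$ of positive measure with Lipschitz interfaces, where $\GF$ is relatively open. We put
\[
\GR:=\GN\cup\GF,\qquad \Gamma_0:=\GD\cup\GN,\qquad I:=(0,t_f).
\]
Integrals over $I\times D$ and $I\times\Gamma$ are written $\iint_D$ and $\iint_\Gamma$, and $L^p$ stands for $L^p(I\times D)$.

A temperature $T$ and a displacement $\bu$ produce the stress
\[
\sigma=\mC(T):\varepsilon(\bu)+(T-\Tin)\bB(T),\qquad
\varepsilon(\bu)=\tfrac12(\nabla\bu+\nabla\bu^\top),
\]
where $[\nabla\bu]_{ij}=\partial_ju_i$ and $\Tin$ is constant. The stiffness tensor $\mC$ and the matrix $\bB$ are symmetric and of class $C^1$, and $\mC$ is bounded and uniformly elliptic on symmetric matrices. The heat transfer coefficient $\beta>0$ is constant. The heat capacity and the conductivity $\rho,k\in C^1(\mR)$ satisfy
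\begin{equation}\label{eq:coeff}
0<c\le\rho,k\le C,\qquad |\rho'|,|k'|\le C.
\end{equation}
The enthalpy is $P(s):=\int_{\Tin}^s\rho$.

With $V:=\{S\in H^1(D): S=0\text{ on }\GD\}$, we set
\begin{gather*}
\HD:=L^2(I;V),\qquad
W_f:=\{R\in\HD:\ \partial_tR\in L^2(I;V^*),\ R(t_f)=0\},\\
Y:=W_f\times\HD^d .
\end{gather*}
The subspace $\YL\subset Y$ of functions that are Lipschitz on $I\times D$ is dense. This standard fact follows by shifting and mollifying in time, since Lipschitz functions are dense in $V$.

\subsection{Governing equations}

The state $U=(T,\bu)$ equals $(\Tin,\bnull)$ on $\GD$ and solves
\begin{equation}\label{eq:strong}
\left\{\begin{aligned}
\rho(T)\partial_tT-\Div(k(T)\nabla T)&=Q&&\text{in }I\times D,\\
k(T)\partial_{\bn}T&=\beta(\Tex-T)&&\text{on }I\times\GR,\\
-\Div\sigma&=\bff&&\text{in }I\times D,\\
\sigma\bn&=\bg&&\text{on }I\times\GN,\\
\sigma\bn&=\bnull&&\text{on }I\times\GF,
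\end{aligned}\right.
\end{equation}
with $T(0)=\Tin$. As $\GF$ will move, the data other than $\bg$ are given on $\mR^d$:
\begin{equation}\label{eq:data}
\begin{gathered}
G:=(Q,\bff)\in L^2\big(I;H^1(\mR^d)\big)^{1+d},\\
\Tex\in L^2\big(I;H^2(\mR^d)\big),\qquad \bg\in L^2(I\times\GN)^d.
\end{gathered}
\end{equation}

Let $z:=(U,\nabla U)$, and let $\Sigma(z)$ be the $(1+d)\times d$ matrix whose first row is $k(T)\nabla T^\top$ and whose other rows form $\sigma$. Since $\rho(T)\partial_tT=\partial_tP(T)$, a variational solution $U\in(\Tin,\bnull)+\HD^{1+d}$ of \eqref{eq:strong}, with $\sigma\in L^2$, satisfies
\begin{equation}\label{eq:weak}
\iint_D\big(P(T)\partial_tR-\Sigma(z):\nabla\Phi+G\cdot\Phi\big)
+\iint_{\GR}\beta(\Tex-T)R+\iint_{\GN}\bg\cdot\bw=0
\end{equation}
for all $\Phi=(R,\bw)\in\YL$.

As in \cite[Thm.~3.9]{DHK}, the states on $D$ and on its perturbations are given. On the perturbed domains we use only \eqref{eq:weak}. On $D$ itself we also use $\partial_tT\in L^2$, which is part of the standing regularity \cite[(2.10)]{DHK}.

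\subsection{Shape functional}

For $f$ of class $C^1$ with $f(z)\in L^1$, we study
\[
F(D):=\iint_Df(z)=\iint_Df(T,\nabla T,\bu,\nabla\bu).
\]
The domain is perturbed to $D_\bt:=(\Id+\bt)(D)$, where $\bt$ is a small element of
\[
\Theta:=\{\bt\in W^{1,\infty}(\mR^d;\mR^d):\ \bt=\bnull\text{ on }\Gamma_0\}.
\]
The hold-all box of \cite{DHK} plays no role here. We abbreviate $O(\|\bt\|_\Theta)$ and $o(\|\bt\|_\Theta)$ by $O(\bt)$ and $o(\bt)$. The \emph{shape derivative} $F'(D)$ is the Fr\'echet derivative of $\bt\mapsto F(D_\bt)$ at $\bnull$. In formulas, $f$, $\sigma$, $\Sigma$ and their partial derivatives are evaluated at $z$ unless an argument is shown.

\section{Shape calculus}\label{sec:calculus}

We first record the calculus that is needed. None of it involves the state equations.

\subsection{Basic identities}

Let $\Psi:=\Id+\bt$, $J:=\det\nabla\Psi$ and $M:=(\nabla\Psi)^{-1}$, and let $a$ be the surface Jacobian of $\Psi|_{\partial D}$. Then $a=1$ on $\GN$, and in the respective $L^\infty$-norms
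\begin{equation}\label{eq:geom}
J=1+\Div\bt+o(\bt),\quad M=\bI-\nabla\bt+o(\bt),\quad a=1+\Div_\tau\bt+o(\bt).
\end{equation}
Moreover,
\begin{equation}\label{eq:dataexp}
\begin{aligned}
G\circ\Psi&=G+\nabla G\,\bt+o(\bt)&&\text{in }L^2,\\
\Tex\circ\Psi&=\Tex+\nabla\Tex\cdot\bt+o(\bt)&&\text{in }L^2(I\times\partial D).
\end{aligned}
\end{equation}
Indeed, the first remainder is $\int_0^1\big(\nabla G\circ(\Id+s\bt)-\nabla G\big)\bt\dd s$. The bracket tends to zero in $L^2$ uniformly in $s$, as one sees by approximating $\nabla G$ with continuous functions of compact support. The same argument for $\Tex$ and $\nabla\Tex$ gives the second expansion in $L^2(I;H^1(D))$, and we take traces.

The transported state is $\hU=(\hT,\widehat\bu):=U_{D_\bt}\circ\Psi$, and we put
\[
z_\bt:=(U_{D_\bt},\nabla U_{D_\bt})\circ\Psi=(\hU,\nabla\hU M).
\]

\begin{definition}
The state is \emph{Lagrangian differentiable} if $\bt\mapsto\hU-U\in\HD^{1+d}$ has a Fr\'echet derivative $\dot U=(\dot T,\dot\bu)$ at $\bnull$. A $C^1$-function $h$ has \emph{compatible growth} if $h'(z)\in L^2$ and
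\begin{equation}\label{eq:growth}
|h(z_\bt)-h(z)|\le\omega\,|z_\bt-z|+r_\bt
\end{equation}
with a fixed $0\le\omega\in L^2$ and with $0\le r_\bt=o(\bt)$ in $L^1$.
\end{definition}

\begin{lemma}[Chain rule]\label{lem:chain}
Let $z_\bt-z=O(\bt)$ in $L^2$, and let $h\in C^1$ with $h'(z)\in L^2$. Then
\[
h(z_\bt)=h(z)+h'(z)(z_\bt-z)+o(\bt)\quad\text{in }L^1
\]
if and only if $h$ has compatible growth.
\end{lemma}

\begin{proof}
For necessity, take $\omega=|h'(z)|$. For sufficiency, write the modulus of the remainder as $e_\bt|z_\bt-z|$, with $e_\bt=0$ where $z_\bt=z$. As $h$ is differentiable, $e_\bt\to0$ in measure. By \eqref{eq:growth},
\[
e_\bt|z_\bt-z|\le\min\{e_\bt,\ \omega+|h'(z)|\}\,|z_\bt-z|+r_\bt .
\]
The minimum tends to zero in $L^2$ by dominated convergence, and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

By \eqref{eq:coeff}, the functions $P(T)$ and $k(T)\nabla T$ always have compatible growth, with $\omega=C(1+|\nabla T|)$ and $r_\bt=0$.

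We say that a function $h$ on $I\times D$ has \emph{boundary values in $L^p$} if $h(t,\bx-s\bn(\bx))$ converges in $L^p(I\times K)$ for every compact $K\subset\GF$, as $s\downarrow0$ outside a null set. The limit is again denoted by $h$. Functions in $L^p(I;W^{1,p}(D))$ have this property. It passes to products by H\"older's inequality, and it is preserved under multiplication by a bounded continuous function of $T$.

\begin{lemma}[Cut-off]\label{lem:cut}
Let $\eta_\delta:=(1-\dist(\cdot,\partial D)/\delta)_+$. If a matrix field $N\in L^1$ has boundary values in $L^1$, and $\varphi$ is Lipschitz and vanishes near $\Gamma_0$, then
\[
\lim_{\delta\to0}\iint_DN:\nabla(\eta_\delta\varphi)=\iint_{\GF}N\bn\cdot\varphi .
\]
\end{lemma}

\begin{proof}
The contribution of $\eta_\delta\nabla\varphi$ tends to zero. At the point $\bx-s\bn(\bx)$, where $\bx\in\partial D$ and $0<s<\delta$, we have $\nabla\eta_\delta=\bn(\bx)/\delta$. These coordinates have Jacobian $1+O(\delta)$. The other contribution is therefore a mean over $s\in(0,\delta)$ of integrals that converge to the right-hand side.
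\end{proof}

Finally, let $\psi\in L^1(I;W^{1,1}(D))$ be such that $\nabla\psi$ has boundary values in $L^1$, and let $\bt\in\Theta$ vanish near $\Gamma_0$. Then
\begin{equation}\label{eq:green}
\iint_{\GF}(\nabla\psi\cdot\bt+\psi\Div_\tau\bt)
=\iint_{\GF}(\partial_{\bn}\psi+\mathcal H\psi)\,\bt\cdot\bn .
\end{equation}
To see this, note that the tangential gradients of $\bx\mapsto\psi(t,\bx-s\bn(\bx))$ converge locally in $L^1$ to the tangential part of $\nabla\psi$. Hence $\bv:=\psi\bt$ lies in $W^{1,1}(\partial D)^d$ for almost every $t$, and \eqref{eq:green} is the tangential divergence theorem $\int_{\partial D}\Div_\tau\bv=\int_{\partial D}\mathcal H\,\bv\cdot\bn$, see \cite[Sct.~5.4]{HP}.

\subsection{Shape derivative}

The linearization of the model is defined on the Banach space
\[
X:=\{Z=(S,\bv)\in\HD^{1+d}:\ mS\in L^2\},\qquad m:=|\nabla(\rho(T))|+|\partial_T\Sigma|,
\]
with its graph norm. Note that $Z\mapsto\rho(T)S$ is bounded from $X$ to $\HD$. For $\Phi=(R,\bw)\in Y$, the partial derivatives of $f-\Sigma:\nabla\Phi$ with respect to $U$ and $\nabla U$ are
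\[
p_\Phi:=\begin{pmatrix}\partial_Tf-\partial_T\Sigma:\nabla\Phi\\ \partial_{\bu}f\end{pmatrix},\qquad
\Pi_\Phi:=\begin{pmatrix}(\partial_{\nabla T}f-k(T)\nabla R)^\top\\ \partial_{\nabla\bu}f-\mC(T):\varepsilon(\bw)\end{pmatrix}.
\]
We call $\Phi$ an \emph{adjoint state} if the linear form
\begin{equation}\label{eq:A}
\mathcal A_\Phi\langle Z\rangle:=\int_I\langle\partial_tR,\rho(T)S\rangle_{V^*,V}\dd t
+\iint_D(p_\Phi\cdot Z+\Pi_\Phi:\nabla Z)-\iint_{\GR}\beta RS
\end{equation}
vanishes on $X$. This is the variational form of the equations
\begin{equation}\label{eq:adjoint}
\begin{aligned}
-\Div\big(\mC(T):\varepsilon(\bw)\big)&=\partial_{\bu}f-\Div(\partial_{\nabla\bu}f),\\
\rho(T)\partial_tR+\Div(k(T)\nabla R)-k'(T)\nabla T\cdot\nabla R
&=\Div(\partial_{\nabla T}f)-\partial_Tf+\partial_T\sigma:\varepsilon(\bw)
\end{aligned}
\end{equation}
in $I\times D$, with the following conditions on $I\times\GR$:
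\[
\big(\mC(T):\varepsilon(\bw)\big)\bn=(\partial_{\nabla\bu}f)\bn,\qquad
k(T)\partial_{\bn}R+\beta R=\partial_{\nabla T}f\cdot\bn .
\]

Case (a) of the next theorem is the corrected form of \cite[Thm.~3.9]{DHK}. Case (b) comes with the same proof.

\begin{theorem}\label{thm:main}
Let $f$ and $\sigma$ have compatible growth, and let $\Phi_D=(R_D,\bw_D)\in Y$ be an adjoint state. Assume that either
\begin{itemize}
\item[\rm(a)] the state is Lagrangian differentiable, with $\dot U(\bt)\in X$ for all $\bt\in\Theta$, or
\item[\rm(b)] $\hU-U=O(\bt)$ in $X$.
\end{itemize}
Then $F$ is Fr\'echet differentiable at $D$ and $F'(D)=\Lambda_{\Phi_D}$, where for $\Phi=(R,\bw)\in Y$
\begin{equation}\label{eq:volume}
\begin{aligned}
\Lambda_\Phi\langle\bt\rangle&:=\iint_D\big(\bE_\Phi:\nabla\bt+\Phi\cdot\nabla G\,\bt\big)
+\iint_{\GF}\beta R\big(\nabla\Tex\cdot\bt+(\Tex-T)\Div_\tau\bt\big),\\
\bE_\Phi&:=\ell_\Phi\bI-\nabla U^\top\Pi_\Phi+\nabla\Phi^\top\Sigma,\\
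\ell_\Phi&:=f-\rho(T)\partial_tT\,R-\Sigma:\nabla\Phi+G\cdot\Phi .
\end{aligned}
\end{equation}
Suppose further that $\partial_tT$, $\nabla U$, $\nabla\Phi_D$, $\sigma$ and $\partial_{\nabla U}f$ have boundary values in $L^2$, and that $f(z)$ has boundary values in $L^1$. Then
\begin{equation}\label{eq:boundary}
F'(D)\langle\bt\rangle=\iint_{\GF}v_D\,\bt\cdot\bn
\end{equation}
for every $\bt\in\Theta$ for which the integrand is integrable, where
\begin{equation}\label{eq:density}
\begin{aligned}
v_D:={}&f-\sigma:\varepsilon(\bw_D)+\bff\cdot\bw_D
-\rho(T)\partial_tT\,R_D-k(T)\nabla_\tau T\cdot\nabla_\tau R_D+QR_D\\
&+\beta\big(\mathcal H-\beta/k(T)\big)(\Tex-T)R_D+\beta\,\partial_{\bn}\Tex\,R_D .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: Lipschitz multipliers.}
Put $Z_\bt:=\dot U(\bt)$ in case (a) and $Z_\bt:=\hU-U$ in case (b). Then $Z_\bt=O(\bt)$ in $X$, in case (a) by the closed graph theorem. In both cases $\hU=U+Z_\bt+o(\bt)$ in $L^2(I;H^1(D))^{1+d}$, and so
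\begin{equation}\label{eq:z}
z_\bt=z+(Z_\bt,\ \nabla Z_\bt-\nabla U\nabla\bt)+o(\bt)\quad\text{in }L^2.
\end{equation}
Fix $\Phi=(R,\bw)\in\YL$. We test \eqref{eq:weak} on $D_\bt$ with $\Phi\circ\Psi^{-1}$, add the result to $F(D_\bt)$ and change variables:
\begin{align*}
F(D_\bt)={}&\iint_D\Big(f(z_\bt)+P(\hT)\partial_tR-\Sigma(z_\bt):(\nabla\Phi M)+(G\circ\Psi)\cdot\Phi\Big)J\\
&+\iint_{\GR}\beta(\Tex\circ\Psi-\hT)R\,a+\iint_{\GN}\bg\cdot\bw .
\end{align*}
In each product that depends on $\bt$, one factor has a first-order expansion in $L^1$, by Lemma~\ref{lem:chain} and \eqref{eq:z}, by \eqref{eq:dataexp}, or by the trace theorem. The other factors have expansions in $L^\infty$, by \eqref{eq:geom} and because $\Phi$ is Lipschitz. We may therefore multiply out.

The terms containing $Z_\bt$ add up to $\mathcal A_\Phi\langle Z_\bt\rangle$. The factor $J$ contributes $\ell_\Phi\Div\bt$, once $P(T)\partial_tR$ is integrated by parts in time. The variations $-\nabla U\nabla\bt$ and $-\nabla\Phi\nabla\bt$ of the two gradients contribute $(-\nabla U^\top\Pi_\Phi+\nabla\Phi^\top\Sigma):\nabla\bt$. The data and the factor $a$ give the other terms of \eqref{eq:volume}. Hence
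\begin{equation}\label{eq:expansion}
F(D_\bt)-F(D)=\mathcal A_\Phi\langle Z_\bt\rangle+\Lambda_\Phi\langle\bt\rangle+o(\bt)
\qquad\text{for each }\Phi\in\YL .
\end{equation}

\emph{Step 2: Density.}
Both forms are affine in $\Phi$. The Cauchy--Schwarz and trace inequalities, applied to \eqref{eq:A} and \eqref{eq:volume}, give
\[
\|\mathcal A_\Phi-\mathcal A_{\Phi_D}\|_{X^*}+\|\Lambda_\Phi-\Lambda_{\Phi_D}\|_{\Theta^*}\le C\|\Phi-\Phi_D\|_Y .
\]
Since $\mathcal A_{\Phi_D}=0$ and $Z_\bt=O(\bt)$ in $X$, we infer from \eqref{eq:expansion} that
\[
\limsup_{\bt\to\bnull}\frac{|F(D_\bt)-F(D)-\Lambda_{\Phi_D}\langle\bt\rangle|}{\|\bt\|_\Theta}\le C\|\Phi-\Phi_D\|_Y,
\]
with $C$ independent of $\Phi$. As $\YL$ is dense in $Y$, this proves $F'(D)=\Lambda_{\Phi_D}$.

\emph{Step 3: Boundary form.}
From now on $\Phi=\Phi_D=(R,\bw)$, and we drop the index $\Phi$. The natural boundary conditions
\begin{equation}\label{eq:bc}
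\Sigma\bn=\big(\beta(\Tex-T),\bnull\big),\qquad \Pi\bn=(\beta R,\bnull)\qquad\text{on }I\times\GF
\end{equation}
hold for the boundary values. To check this, test \eqref{eq:weak} and \eqref{eq:A} with $\eta_\delta\varphi$, where $\varphi$ is smooth with compact support in $I\times(\mR^d\setminus\Gamma_0)$, and apply Lemma~\ref{lem:cut}. The first term of \eqref{eq:A} equals $-\iint_DR\,\partial_t(\rho(T)S)$ here. So every volume integrand not covered by the lemma is $\eta_\delta$ times a fixed integrable function, and its integral tends to zero.

Next, $\Lambda$ vanishes on fields that are zero on $\partial D$. For a small field $\bt$ of this kind, $\mathbf 1_D\bt$ is a contraction. Thus $\Id+\mathbf 1_D\bt$ is a bijection of $\mR^d$ that fixes every point outside $D$, whence $D_\bt=D$.

Now let $\bt\in\Theta$ vanish near $\Gamma_0$. We have just seen that $\Lambda\langle\bt\rangle=\Lambda\langle\eta_\delta\bt\rangle$, so Lemma~\ref{lem:cut} yields
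\[
\Lambda\langle\bt\rangle=\iint_{\GF}\big((\bE\bn+\beta R\nabla\Tex)\cdot\bt+\psi\Div_\tau\bt\big),
\qquad\psi:=\beta(\Tex-T)R.
\]
By \eqref{eq:bc},
\[
\bE\bn+\beta R\nabla\Tex
=\ell\bn-\beta R\nabla T+\beta(\Tex-T)\nabla R+\beta R\nabla\Tex
=\ell\bn+\nabla\psi .
\]
Hence \eqref{eq:green} gives \eqref{eq:boundary} with the density $\ell+\partial_{\bn}\psi+\mathcal H\psi$. This density equals \eqref{eq:density}, because $k(T)\partial_{\bn}T=\beta(\Tex-T)$ implies
\[
\partial_{\bn}\psi=\beta\,\partial_{\bn}\Tex\,R-\frac{\beta}{k(T)}\,\psi+k(T)\,\partial_{\bn}T\,\partial_{\bn}R .
\]

For general $\bt\in\Theta$, apply this to $\bt_j:=\min\{1,(j\dist(\cdot,\Gamma_0)-1)_+\}\,\bt$. These fields are bounded in $\Theta$, since $|\bt|\le C\dist(\cdot,\Gamma_0)$. Near any point of $D\cup\GF$ they coincide with $\bt$ for large $j$. Dominated convergence in \eqref{eq:volume} and \eqref{eq:boundary} completes the proof.
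\end{proof}

\begin{remark}[The hypotheses]\label{rem:hyp}
The assumptions listed in \cite[Thm.~3.9]{DHK} are $f\in C^1$, $f(z)\in L^1$, $f'(z)\in L^2$ and Lagrangian differentiability. The adjoint state is taken as given there too. Our other conditions make precise what that statement and its proof use.
\begin{enumerate}
\item The data $Q$, $\bff$ and $\Tex$ are differentiated in \cite[(3.12), (3.15)]{DHK}, the last one on the boundary. This is the purpose of \eqref{eq:data}.
\item The condition $\dot U(\bt)\in X$ says that $\dot T\,\partial_T\Sigma$ and $\dot T\,\nabla(\rho(T))$ lie in $L^2$. In the same two equations, the first product is integrated against gradients of arbitrary test functions of finite energy. The second condition gives a meaning to $\langle\partial_tR_D,\rho(T)\dot T\rangle$, which arises in \cite{DHK} when the adjoint equation is tested with $\dot T$.
\item A growth restriction on $f$ is requested, without a formula, in \cite[Rem.~3.10]{DHK}. By Lemma~\ref{lem:chain}, ours is exactly the condition under which $f$ and $\sigma$ can be differentiated in $L^1$ under the integral sign. Section~\ref{sec:growth} shows that it cannot be omitted.
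\item Boundary values are needed for the boundary integral to have a meaning. We do not use them for the differentiability or for \eqref{eq:volume}.
\end{enumerate}
On the other hand, we need neither $k\in C^2$, nor $H^2$-regularity of $T$, nor a time derivative of $\dot T$.
\end{remark}

\begin{remark}[The corrections]\label{rem:corr}
The integrand in \cite[Thm.~3.9]{DHK} and \cite[Prop.~3.4]{HK} is
\begin{equation}\label{eq:printed}
v_D-k(T)\,\partial_{\bn}T\,\partial_{\bn}R_D-\beta\,\partial_{\bn}\Tex\,R_D .
\end{equation}
Each of the two gradients in $k(T)\nabla T\cdot\nabla R_D$ produces a term $k(T)\partial_{\bn}T\,\partial_{\bn}R_D$ on the boundary, and only one of these terms is kept in \cite{DHK}. Also, $\Tex$ is differentiated there only tangentially. Section~\ref{sec:annulus} disproves \eqref{eq:printed}.

Two further repairs already appear in \cite{HK}, and we have adopted them. First, \cite[(2.3)]{DHK} asks for positive lower bounds on $\rho'$ and $k'$, which no bounded function on $\mR$ satisfies. Our \eqref{eq:coeff} is \cite[(2.1)]{HK}. Second, the adjoint heat equation of \cite{DHK} has an extra term $-\rho'(T)\partial_tT\,R$ and lacks $\beta R$ on $\GN$. Our \eqref{eq:adjoint} agrees with the system stated in \cite[Prop.~3.4]{HK} for the von Mises functional.
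\end{remark}

\begin{remark}[Checking the growth condition]\label{rem:growth}
Let $z_\bt-z=O(\bt)$ in $L^2$ and take $r_\bt=C|z_\bt-z|^2$. Every $C^1$-function $f$ with $|f'(\zeta)|\le C(1+|\zeta|)$ has compatible growth, with $\omega=C(1+|z|)$. If
\begin{equation}\label{eq:lip}
\mC\ \text{ and }\ s\mapsto(s-\Tin)\bB(s)\ \text{ are Lipschitz},
\end{equation}
then so has $\sigma$, with the same $\omega$. If also $\nabla\bu\in L^4$, then so have the compliance density $\sigma:\varepsilon(\bu)$ and the squared von Mises stress, with $\omega=C(1+|z|+|\nabla\bu|^2)$. For these last three functions, vary first $T$ and then $\nabla\bu$.
\end{remark}

\subsection{Lipschitz dependence of the state}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that hypothesis (b) follows from an energy estimate, so that the theorem can be applied without the implicit function argument of \cite[Lem.~3.2]{DHK}.

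\begin{proposition}\label{prop:lip}
Assume \eqref{eq:lip} and $|\nabla U|\in L^r(I;L^q(D))$, where $d<q<\infty$ and $2/r+d/q=1$. Then $\hU-U=O(\bt)$ in $X$.
\end{proposition}

\begin{proof}
Let $\kappa:=1+|\nabla U|$, so that $m\le C\kappa$, and let $\|\cdot\|$ be the norm of $L^2(D)$. For $S\in V$ and $\epsilon>0$, the inequalities of H\"older, Gagliardo--Nirenberg and Young give
\begin{equation}\label{eq:GN}
\|\kappa S\|^2\le C\|\kappa\|_{L^q(D)}^2\|S\|^{2-2d/q}\|\nabla S\|^{2d/q}
\le\epsilon\|\nabla S\|^2+C_\epsilon\|\kappa\|_{L^q(D)}^r\|S\|^2 .
\end{equation}

\emph{Step 1: Temperature.}
The function $y:=P(\hT)-P(T)\in\HD$ has the sign of $\hT-T$. With $\gamma:=k/\rho$, we obtain from \eqref{eq:coeff} the pointwise relations
\begin{gather*}
|\hT-T|\le C|y|,\qquad|\nabla(\hT-T)|\le C(|\nabla y|+\kappa|y|),\\
\xi:=k(\hT)\nabla\hT-k(T)\nabla T=\gamma(\hT)\nabla y+O(\kappa|y|).
\end{gather*}
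Put $A:=JMM^\top$. Subtracting the heat equation on $D$ from the transported one, we find $\partial_t(Jy)\in L^2(I;V^*)$, $y(0)=0$ and
\[
\langle\partial_t(Jy),S\rangle+\int_DA\xi\cdot\nabla S+\int_{\GR}\beta a(\hT-T)S=\langle b_\bt,S\rangle
\qquad\text{for all }S\in V,
\]
where
\begin{align*}
\langle b_\bt,S\rangle:={}&\int_D\Big(\big((1-J)\partial_tP(T)+J(Q\circ\Psi)-Q\big)S+k(T)(\bI-A)\nabla T\cdot\nabla S\Big)\\
&+\int_{\GR}\beta\big(a(\Tex\circ\Psi-T)-(\Tex-T)\big)S .
\end{align*}
By \eqref{eq:geom} and \eqref{eq:dataexp}, $b_\bt=O(\bt)$ in $L^2(I;V^*)$. We choose $S=y$, using $L^2(D)$ with the time-independent weight $J$ as pivot space. The boundary term on the left is nonnegative, and \eqref{eq:GN} leads to
\[
\frac{\mathrm d}{\mathrm dt}\int_DJy^2+c\|\nabla y\|^2\le C\|\kappa\|_{L^q(D)}^r\|y\|^2+C\|b_\bt\|_{V^*}^2 .
\]
By Gronwall's lemma, $y=O(\bt)$ in $L^\infty(I;L^2(D))\cap\HD$. By \eqref{eq:GN}, $\kappa y=O(\bt)$ in $L^2$. This proves the required bounds for $\hT-T$.

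\emph{Step 2: Displacement.}
With $\bv:=\widehat\bu-\bu$, the two elasticity equations give
\[
\iint_D\big(J\sigma(z_\bt)M^\top-\sigma\big):\nabla\bv=\iint_D\big(J(\bff\circ\Psi)-\bff\big)\cdot\bv .
\]
By \eqref{eq:lip}, we have pointwise
\[
J\sigma(z_\bt)M^\top-\sigma=\mC(\hT):\varepsilon(\bv)
+O\big(\kappa|y|+\|\bt\|_\Theta(|\sigma|+\kappa+|\nabla\bv|)\big).
\]
Korn's inequality and Step~1 yield $\|\bv\|_{\HD^d}^2\le C\|\bt\|_\Theta\big(1+\|\bv\|_{\HD^d}\big)\|\bv\|_{\HD^d}$. Hence $\bv=O(\bt)$ in $\HD^d$.
\end{proof}

The assumption on $\nabla T$ follows from the regularity \cite[(2.10)]{DHK} if $d=2$, and from that of \cite[Rem.~3.4]{DHK} if $d=3$ and $q\le6$. The assumptions on $\nabla\bu$ and \eqref{eq:lip} control the dependence of the stress on the temperature. They have no counterpart in \cite[Lem.~3.3]{DHK}, whose proof is omitted there.

\section{Examples}\label{sec:examples}

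Both examples use the planar annuli $D^L:=\{1<|\bx|<L\}$, with $D=D^2$. The outer circle is $\GF$, and the inner circle is split into two arcs $\GD$ and $\GN$. We take $\rho=k=\beta=1$, $\Tin=0$ and $\bg=\bnull$, and we let $\mC$ and $\bB$ be constant. If $\bt\in\Theta$ is smooth and equals $\bn$ on $\GF$, then $D_{s\bt}=D^{2+s}$ for small $s$.

\subsection{A test of the boundary formula}\label{sec:annulus}

Let $\bff=\bnull$. For $\chi\in C_c^\infty(1,\infty)$, put
\[
T:=t\chi(|\bx|),\qquad Q:=\partial_tT-\Delta T,\qquad\Tex:=t(\chi+\chi')(|\bx|).
\]
The problem is linear with smooth data, so its Lagrangian differentiability is classical. The same function $T$ is the temperature on every annulus $D^L$. For the integrand $f=T$, direct differentiation with respect to $L$ therefore gives
\[
F'(D)\langle\bt\rangle=\iint_{\GF}T .
\]

Both for \eqref{eq:adjoint} and for the adjoint system printed in \cite{DHK}, we have $\bw_D=\bnull$ and $\partial_tR_D+\Delta R_D=-1$, with homogeneous terminal and boundary conditions. In particular, $\partial_{\bn}R_D=-R_D$ on $\GF$. The maximum principle and Hopf's lemma give $R_D>0$ on $I\times\GF$. Since $\mathcal H=1/2$, formula \eqref{eq:density} becomes
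\[
v_D=T+tR_D\Big(-\big(\chi''+\tfrac12\chi'\big)+\big(\tfrac12-1\big)\chi'+(\chi'+\chi'')\Big)=T,
\]
as it must. The integrand \eqref{eq:printed} equals $T-t\chi''(2)R_D$, and it gives a wrong value whenever $\chi''(2)\ne0$.

If $\chi(s)=e^{-s}$ near $s=2$, then $\Tex$ vanishes near $\partial D$, and the error is due only to $\partial_{\bn}T\,\partial_{\bn}R_D$. If $\chi'(2)=0\ne\chi''(2)$, it is due only to $\partial_{\bn}\Tex$. So each of the two corrections is necessary.

\subsection{The need for a growth condition}\label{sec:growth}

Let $Q=\Tex=0$ and $\bff=t^{-1/4}\bff_0(\bx)$, where $\bff_0\in C_c^\infty(\mR^2)^2$ is nonzero exactly for $2<|\bx|<3$. On every $D_\bt$ the temperature is zero, and the displacement has the form $t^{-1/4}\bv_\bt(\bx)$. Since $\sup_{D_\bt}|\bff_0|=O(\|\bt\|_\Theta^2)$, the state is Lagrangian differentiable with $U=\dot U=0$.

The integrand $f=\exp(|\bu|^4)$ is smooth, with $f(z)=1$ and $f'(z)=0$. It thus meets the assumptions listed in \cite[Thm.~3.9]{DHK}. For $L>2$, however, the displacement on $D^L$ is not zero. As $\int_Ie^{c/t}\dd t=\infty$ for every $c>0$, we get $F(D^L)=\infty$, and $F$ is not differentiable at $D$.

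\section{Conclusion}\label{sec:conclusion}

The shape derivative in quasilinear thermoelasticity follows from one expansion of the Lagrangian, a density argument and a cut-off. The state enters only through its variational identity and a first-order bound for its variation. The volume form \eqref{eq:volume} requires no boundary values of the gradients. Where the boundary form is used to compute a descent direction, the density \eqref{eq:density} should replace \eqref{eq:printed}.

\begin{thebibliography}{99}

\bibitem{AJ}
G.~Allaire and L.~Jakab\v{c}in.
Taking into account thermal residual stresses in topology optimization of structures built by additive manufacturing.
\emph{Math. Models Methods Appl. Sci.}, 28(12):2313--2366, 2018.

\bibitem{Cea}
J.~C\'ea.
Conception optimale ou identification de formes, calcul rapide de la d\'eriv\'ee directionnelle de la fonction co\^ut.
\emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 20(3):371--402, 1986.

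\bibitem{DGHK}
M.~Dambrine, G.~Gargantini, H.~Harbrecht, and V.~Karnaev.
Shape optimization of a thermoelastic body under thermal uncertainties.
Preprint 2024-07, Fachbereich Mathematik, Universit\"at Basel, 2024.

\bibitem{DHK}
M.~Dambrine, H.~Harbrecht, and V.~Karnaev.
Shape optimization for thermoelasticity with temperature-dependent material parameters.
arXiv:2607.20332, July 2026.

\bibitem{HK}
H.~Harbrecht and V.~Karnaev.
Shape optimization under uncertainty in quasilinear thermoelasticity.
arXiv:2612.34683, December 2026.

\bibitem{HP}
A.~Henrot and M.~Pierre.
\emph{Shape Variation and Optimization: A Geometrical Analysis}.
European Mathematical Society, Z\"urich, 2018.

\bibitem{IKP}
K.~Ito, K.~Kunisch, and G.~H. Peichl.
Variational approach to shape derivatives.
\emph{ESAIM Control Optim. Calc. Var.}, 14(3):517--539, 2008.

\bibitem{LLN}
A.~Laurain, P.~T.~P. Lopes, and J.~C. Nakasato.
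An abstract Lagrangian framework for computing shape derivatives.
\emph{ESAIM Control Optim. Calc. Var.}, 29: article 5, 2023.

\bibitem{LS}
A.~Laurain and K.~Sturm.
Distributed shape derivative via averaged adjoint method and applications.
\emph{ESAIM Math. Model. Numer. Anal.}, 50(4):1241--1267, 2016.

\bibitem{Rou}
T.~Roub\'{\i}\v{c}ek.
\emph{Nonlinear Partial Differential Equations with Applications}.
Birkh\"auser, Basel, 2005.

\bibitem{Sturm}
K.~Sturm.
Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption.
\emph{SIAM J. Control Optim.}, 53(4):2017--2039, 2015.

\end{thebibliography}
\end{document}
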